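# Best Arm Identification with a Few Misplaced Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audibert, Bubeck and Munos (2010) showed that best arm identification has hardness at least $H_2=\max_i i\Delta_i^{-2}$ even when the $K$ Bernoulli distributions are known up to a permutation. We determine how far their bound survives when the permutation moves at most $r\ge2$ arms. For Bernoulli means bounded away from $0$ and $1$, it survives up to a factor of order $K^{1/(2^r-1)}$, and an example shows that this factor is necessary for every $K$ and $r$. So their bound holds, up to a constant, if and only if $\log_2\log_2K-O(1)$ arms may move. In the example, the optimal budget after a single swap is of order $K^{2/3}$, although $H_2=4K$. Not knowing $r$ costs a factor of order $\log\log K$ in its error exponent. For every Bernoulli instance with means bounded away from $0$ and $1$, we also give an explicit hardness that determines the optimal budget at all error levels $\delta\le1/8$, up to a factor polynomial in $r$.

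## 1 Introduction

In fixed-budget best arm identification, a forecaster makes $n$ pulls among $K$ arms and then names the arm it believes to have the largest mean (Bubeck et al., 2009). Audibert, Bubeck and Munos (2010), henceforth ABM, compare their algorithms with an oracle that knows the reward distributions but not which arm carries which. Their Theorem 4 concerns Bernoulli distributions with parameters in $[p,1-p]$. It states that for every forecaster, some permutation of the arms forces a probability of error of at least
$$\exp\Big(-\frac{(5+o(1))\,n}{p(1-p)H_2}\Big).$$
We call this the ABM bound.

One would expect to prove it by swapping the best arm with a rarely pulled one. ABM instead move the distributions along a whole cycle, which passes through slices of arms whose widths follow a doubly exponential scale. We ask whether this is needed. Could the bound be strengthened to use only swaps, or only permutations that move a bounded number of arms?

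The question is also a statistical problem. Suppose that a set of channels has been calibrated, and that a few cables may since have been interchanged. The forecaster then holds a table that is right for all but $r$ arms. We show that it can sometimes find the best arm without pulling most arms even once. The mean of a misplaced arm indicates whose distribution it has taken, and so points, noisily, to another misplaced arm. The uncertainty grows along this trail, and in the worst case the slices of ABM capture its growth exactly.

Later lower bounds address other questions. Carpentier and Locatelli (2016) show that the logarithmic factor of Successive Rejects is necessary when the hardness is unknown, and Komiyama et al. (2022) characterize minimax rates. Both let the set of means vary. Simchowitz et al. (2017) and Katz-Samuels and Jamieson (2020) keep the distributions known, but average over all $K!$ permutations. Barrier et al. (2023) extend the ABM bound to general models under assumptions on the forecaster. A recent preprint (arXiv:2612.46213) studies advice on the ranking of unknown means. To our knowledge, none of these works bounds the number of misplaced arms.

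Several ideas below are borrowed. The cycle through slices is due to ABM. Following a cycle is the strategy of the noiseless locker puzzle (see Curtin and Warshauer, 2006). Our test is a sequential test in the manner of Wald (1945). Adding up lower bounds that share a reference problem is the device of Carpentier and Locatelli (2016). A similar square-root recursion governs batched bandits (Perchet et al., 2016), where the parameter is the number of batches.

> **Known to the forecaster:** the budget $n$, the distributions $\nu_1,\dots,\nu_K$, and an integer $r\ge2$.
>
> **Unknown:** a permutation $\sigma$ of $\{1,\dots,K\}$ that moves at most $r$ points.
>
> In round $t=1,\dots,n$, the forecaster picks an arm $I_t$ and observes a fresh draw from $\nu_{\sigma(I_t)}$.
>
> It then recommends an arm $J_n$, and is correct if $\sigma(J_n)=1$.

*Figure 1: Best arm identification with at most $r$ misplaced arms.*

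## 2 Problem setup

Let $\nu_1,\dots,\nu_K$ be distributions on $[0,1]$ with means $\mu_1>\mu_2\ge\dots\ge\mu_K$, where $K\ge2$. Put $\Delta_i=\mu_1-\mu_i$ and $H_2=\max_{i\ge2}i\Delta_i^{-2}$.

The game is described in Figure 1. An arm $a$ is *misplaced* if $\sigma(a)\ne a$, and $\mathcal S_r$ is the set of permutations with at most $r$ misplaced arms. The probability of error is $e_n(\sigma)=\mathbb P_\sigma(\sigma(J_n)\neq1)$. The optimal budget is
$$n_r(\delta)=\min\Big\{n:\ \text{some forecaster has }\max_{\sigma\in\mathcal S_r}e_n(\sigma)\le\delta\Big\}.$$
Forecasters may be randomized. The letter $C$ stands for numerical constants, and
$$g_r=K^{1/(2^r-1)}.$$

We compare distributions through a fixed statistic $\phi:[0,1]\to[0,1]^D$. Let $\theta_i$ be the expectation of $\phi$ under $\nu_i$, and let $d(i,j)=\|\theta_i-\theta_j\|$, where $\|\cdot\|$ is the sup norm. We assume $d(1,i)>0$ for all $i\ge2$. The main case is $\phi(x)=x$, for which $D=1$ and $d(i,j)=|\mu_i-\mu_j|$. Only Theorem 5 needs another choice.

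The lower bounds require
$$\mathrm{KL}(\nu_i,\nu_j)\le\kappa\,d(i,j)^2\quad\text{for all }i,j.\tag{1}$$
For Bernoulli parameters in $[p,1-p]$ and $\phi(x)=x$, this holds with $\kappa=1/(p(1-p))$, because $\mathrm{KL}\le\chi^2$.

A *chain* is a sequence of index sets $\{k\}=A_0\subseteq A_1\subseteq\dots\subseteq A_r$ with $k\neq1$ and $1\in A_r$. Our measure of hardness is
$$H^{(r)}=\max_{\text{chains}}\ \min_{1\le j\le r}\ \frac{|A_{j-1}|}{\operatorname{diam}(A_j)^2}.$$
Diameters are taken for $d$, and a ratio with zero denominator is $+\infty$. Informally, the $j$-th ratio is the cost of noticing that one unknown arm of $A_{j-1}$ has moved by $\operatorname{diam}(A_j)$. For $\phi(x)=x$, we prove in Section 6.1 that
$$\frac{H_2}{4g_r}\le H^{(r)}\le H_2.\tag{2}$$

**Outline.** Section 3 gives an algorithm and Section 4 a lower bound. Together they show that, under (1), for all $r\ge2$ and $\delta\le1/8$,
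$$\frac1{24\kappa}\,H^{(r)}\log\frac1\delta\ \le\ n_r(\delta)\ \le\ 1024\,r^6H^{(r)}\log\frac{2D}\delta .$$
Section 5 solves the example below up to numerical constants, and treats unknown $r$ and non-Bernoulli rewards. Section 6 contains the remaining proofs.

**Example.** Take Bernoulli distributions with
$$\mu_1=\frac34,\qquad \mu_i=\frac12-\frac{i}{4K}\quad(2\le i\le K).\tag{3}$$
Here $H_2=4K$ and $\kappa=16/3$.

The following informal computation explains the case $r=2$. Suppose that arm $1$ was swapped with an unknown arm $z$. Pulling arm $1$ about $n$ times locates $\mu_z$ within $n^{-1/2}$, which leaves about $K/\sqrt n$ candidates for $z$. One of them now has mean $3/4$, and about $K/\sqrt n$ further pulls find it. The two costs balance at $n=K^{2/3}$. For $r=3$ and $r=4$, Theorem 3 gives $K^{6/7}$ and $K^{14/15}$.

## 3 Successive Traces algorithm

The algorithm tolerates an inexact table. We say that the table is *$\eta$-accurate* if the rewards of each arm $a$ are i.i.d. in $[0,1]$ and the expectation $\tilde\theta_a$ of $\phi$ under them satisfies $\|\tilde\theta_a-\theta_{\sigma(a)}\|\le\eta$. The target remains the arm $\sigma^{-1}(1)$. In Figure 1 the table is $0$-accurate.

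A *plan of depth $q$* specifies, for each center $k\ge2$, radii
$$0=\rho_0<\rho_1<\dots<\rho_q\le d(k,1),$$
where $\rho_1$ is the same for all centers. Leaving the dependence on $q$ and $k$ implicit, we write
$$U_j=\{i:d(i,k)<\rho_j\}\quad(1\le j\le q),\qquad \varepsilon_j=\rho_{j+1}-\rho_j\quad(0\le j<q).$$
The algorithm, Successive Traces (ST), is given in Figure 2. Every step uses fresh pulls.

> **Parameters:** a plan of each depth $q\le r$, and a level $L\ge\max(1,\log 2D)$.
>
> **Scan$(U,\varepsilon,\ell)$.** Treat each $a\in U$ in turn. Pull $a$ repeatedly, and let $S_t$ be the sum of $\phi(X)-\theta_a$ over the first $t$ rewards $X$. *Clear* $a$ as soon as $\|S_t\|\le t\varepsilon/2-\ell/\varepsilon$. If $a$ is not cleared within $T=\lceil 8(3\ell+\log|U|)/\varepsilon^2\rceil$ pulls, *flag* it. Flags are permanent.
>
> Flag arm $1$. For $s=1,\dots,r$, use the plan of depth $q=r+1-s$, put $L_{s,j}=L+s+q-j$, and do the following.
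>
> 1. Choose a flagged arm $a_s$ that has not been traced, and declare it *traced*. If there is none, leave the loop.
> 2. Pull $a_s$ exactly $\lceil16L_{s,0}/\rho_1^2\rceil$ times. Let $k$ be an index for which $\theta_k$ is nearest to the empirical mean of $\phi$. If $k=1$, recommend $a_s$ and stop.
> 3. With center $k$, run Scan$(U_j,\varepsilon_j,L_{s,j})$ for $j=1,\dots,q-1$.
>
> If the loop ends or the budget runs out, recommend an arbitrary arm.

*Figure 2: The ST (Successive Traces) algorithm.*

**Theorem 1.** *Let $r\ge2$ and $\delta\le1/8$. With suitable parameters and any budget*
$$n\ge\big\lfloor1024\,r^6H^{(r)}\log(2D/\delta)\big\rfloor,$$
*ST errs with probability at most $\delta$ for every $\sigma\in\mathcal S_r$. This remains true if the table is only $\eta$-accurate, with $\eta=1/(8r\sqrt{H^{(r)}})$.*

Condition (1) is not needed here. The budget has no factor $\log K$, thanks to the following property of the scan, proved in Section 6.2.

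**Lemma 1.** *Let $\sigma\in\mathcal S_r$, $U\neq\emptyset$, $0<\varepsilon\le1$ and $\ell\ge\max(1,\log2D)$, and let the table be $\varepsilon/4$-accurate. Fix an arm $z$. With probability at least $1-3e^{-\ell}$, Scan$(U,\varepsilon,\ell)$*

- *flags only misplaced arms,*
- *flags $z$, if $z\in U$ and $d(z,\sigma(z))\ge\varepsilon$,*
- *and uses at most $64\,\ell\,\big(|U|+r\log(2|U|)\big)/\varepsilon^2$ pulls.*

We first analyze ST for arbitrary plans. Put $c_0=1$, and $c_j=|U_j|+r\log(2|U_j|)$ for $j\ge1$.

**Lemma 2.** *Let $\sigma\in\mathcal S_r$. Let the table be $\eta$-accurate, where $4\eta\le\varepsilon_j$ for every increment of every plan. Run ST with no limit on the budget. With probability at least $1-2e^{-L}$, it recommends $\sigma^{-1}(1)$ after at most*
$$64\sum_{s=1}^r\ \max_{k\ge2}\ \sum_{j=0}^{q-1}L_{s,j}\,\frac{c_j}{\varepsilon_j^2}\qquad(q=r+1-s)\tag{4}$$
*pulls.*

**Proof. First step: a good event.** Say that step 2 *succeeds* if the empirical mean is at distance less than $\rho_1/4$ from $\tilde\theta_{a_s}$. By Hoeffding's inequality, it fails with conditional probability at most $2De^{-2L_{s,0}}\le e^{-L_{s,0}}$.

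Say that the $j$-th scan of round $s$ *succeeds* if the conclusions of Lemma 1 hold for $z=\sigma^j(a_s)$. This arm is determined before the scan begins. The probability that some executed step fails is therefore at most
$$3e^{-L}\sum_{s\ge1}\sum_{i\ge1}e^{-s-i}\le2e^{-L}.$$
Assume from now on that none fails. The bound (4) follows by adding up the pulls.

In step 2, the empirical mean is at distance less than $\rho_1/2$ from $\theta_{\sigma(a_s)}$. Hence
$$d(k,\sigma(a_s))<\rho_1.\tag{5}$$
Since $\rho_1\le d(i,1)$ for every $i\ge2$, we have $k=1$ if and only if $\sigma(a_s)=1$. So it suffices to show that $\sigma^{-1}(1)$ gets traced. This is immediate if $\sigma(1)=1$.

**Second step: following the cycle.** Let $\sigma(1)\ne1$, and suppose that $\sigma^{-1}(1)$ is never traced. All flagged arms are misplaced, so there are at most $r$ of them. Each has therefore been traced when the loop ends.

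Write $z_i=\sigma^i(1)$, and let $b$ be the length of the cycle through $1$. Thus $z_b=1$ and the target is $z_{b-1}$. Let $i<b$ be the largest index for which $z_i$ is traced, and let $s$ be the round in which this happens. Then $i\le b-2$.

The arms $a_1,\dots,a_s$ and $z_{i+1},\dots,z_{b-1}$ are distinct and misplaced. Hence $m=b-i$ satisfies $m\le r+1-s=q$.

Consider the sets $U_j$ of round $s$. We have $z_{i+1}\in U_1$ by (5). We also have $z_{i+m}=1\notin U_m$, since $\rho_m\le d(k,1)$. So there is $1\le j<m$ with $z_{i+j}\in U_j$ and $z_{i+j+1}\notin U_{j+1}$. By the triangle inequality,
$$d\big(z_{i+j},\sigma(z_{i+j})\big)\ge\varepsilon_j.$$
The $j$-th scan thus flags $z_{i+j}=\sigma^j(a_s)$. This arm is then traced, which contradicts the choice of $i$. ∎

**Proof of Theorem 1.** Let $h=H^{(r)}$ and $L=\log(2D/\delta)$. For a center $k\ge2$, put $A_0=\{k\}$ and
$$b_j=\tfrac12\sqrt{|A_{j-1}|/h},\qquad A_j=\{i:d(i,k)<b_j\}\qquad(1\le j\le r).$$
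By induction, both sequences are nondecreasing. Since $\operatorname{diam}(A_j)<2b_j$, every ratio $|A_{j-1}|/\operatorname{diam}(A_j)^2$ exceeds $h$. By the definition of $h$, these sets cannot form a chain. Hence $1\notin A_r$, that is, $b_r\le d(k,1)$.

As $b_1=1/(2\sqrt h)$ does not depend on $k$, the radii $\rho_j=jb_j/r$ form a plan of every depth $q\le r$. They satisfy $\varepsilon_j\ge b_{j+1}/r\ge4\eta$. Since $U_j\subseteq A_j$, we also have
$$c_j\le2r|A_j|=8rh\,b_{j+1}^2.$$
Thus $c_j/\varepsilon_j^2\le8r^3h$. The double sum in (4) has at most $r^2$ terms, and $L_{s,j}\le L+r+1\le2rL$. So (4) is at most $1024\,r^6hL$, while $2e^{-L}\le\delta$. ∎

## 4 Lower bound

**Theorem 2 (Lower bound).** *Assume (1) and let $r\ge2$. For every budget $n$ and every forecaster, some $\sigma\in\mathcal S_r$ satisfies*
$$e_n(\sigma)\ge\frac14\exp\Big(-\frac{8\kappa n}{H^{(r)}}\Big).$$
*Consequently $n_r(\delta)\ge H^{(r)}\log(1/\delta)/(24\kappa)$ for $\delta\le1/8$. For Bernoulli parameters in $[p,1-p]$, some $\sigma\in\mathcal S_r$ satisfies*
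$$e_n(\sigma)\ge\frac14\exp\Big(-\frac{32\,K^{1/(2^r-1)}\,n}{p(1-p)H_2}\Big).\tag{6}$$

We turn an optimal chain into disjoint slices and run a cycle through them. ABM pick the least pulled arm of each slice. We pick a uniformly random one, independently of the forecaster, which removes their $o(1)$ term.

The tool is a standard change of measure (see Kaufmann et al., 2016). Given any map $\lambda$ from $\{1,\dots,K\}$ to itself, consider the *reference problem* in which arm $a$ has distribution $\nu_{\lambda(a)}$. Let $w_a$ be the expected number of pulls of arm $a$ in that problem, so that $\sum_aw_a=n$.

**Lemma 3.** *Assume (1). Let $\sigma$ be a random permutation with $\mathbb P(\sigma(a)=1)\le1/2$ for every $a$, and put $v_a=\mathbb E\,d(\lambda(a),\sigma(a))^2$. Then*
$$\mathbb E\,e_n(\sigma)\ge\frac14\exp\Big(-2\kappa\sum_aw_av_a\Big).$$

**Proof.** Consider two laws for the pair formed by $\sigma$ and the history of the game, including $J_n$. Under $P$, the forecaster plays the problem defined by $\sigma$. Under $Q$, it plays the reference problem, independently of $\sigma$. The chain rule gives
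$$\mathrm{KL}(Q,P)=\sum_aw_a\,\mathbb E\,\mathrm{KL}(\nu_{\lambda(a)},\nu_{\sigma(a)})\le\kappa\sum_aw_av_a.$$
The event $E=\{\sigma(J_n)\ne1\}$ has $Q(E)\ge1/2$ by independence. By data processing,
$$\mathrm{KL}(Q,P)\ge Q(E)\log\frac1{P(E)}-\log2\ge\frac12\log\frac1{4P(E)}.\qquad∎$$

**Proof of Theorem 2. First step: thinning the chain.** Let $h=H^{(r)}$, and take an optimal chain, with $A_0=\{k\}$. Let $t\le r$ be the first index with $1\in A_t$.

Put $j_0=0$. As long as it exists, let $j_{i+1}$ be the first index $j<t$ with $|A_j|\ge2|A_{j_i}|$. This produces $j_0<\dots<j_m$ with $m\le r-1$. Set $j_{m+1}=t$. By construction, for $0\le i\le m$,
$$\operatorname{diam}(A_{j_{i+1}})^2\le\frac{|A_{j_{i+1}-1}|}{h}\le\frac{2|A_{j_i}|}h.\tag{7}$$

**Second step: a random cycle.** If $m=0$, then (7) gives $d(1,k)^2\le2/h$. Let $\lambda$ be the identity. Let $\sigma$ be the identity or the swap of $1$ and $k$, with probability $1/2$ each. Then $v_a\le1/h$ for every $a$.

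If $m\ge1$, define the slices
$$B_1=A_{j_1},\qquad B_i=A_{j_i}\setminus A_{j_{i-1}}\quad(2\le i\le m).$$
They are disjoint, do not contain $1$, and satisfy $|B_i|\ge\max(2,|A_{j_i}|/2)$. Draw independent uniform elements $Z_i\in B_i$, and let $\sigma$ be the cycle
$$1\mapsto Z_1\mapsto\dots\mapsto Z_m\mapsto1.$$
It belongs to $\mathcal S_r$, and $\mathbb P(\sigma(a)=1)\le1/|B_m|\le1/2$.

Take $\lambda(1)=k$, and $\lambda(a)=a$ otherwise. By (7), $v_1\le2/h$. An arm $a\in B_i$ moves with probability $1/|B_i|$, and both $a$ and its image lie in $A_{j_{i+1}}$. So (7) gives $v_a\le4/h$. All other arms have $v_a=0$.

**Third step: conclusion.** In both cases $\sum_aw_av_a\le4n/h$, and Lemma 3 gives the first claim. The second follows from $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, valid for $\delta\le1/8$. Inequality (6) follows from (2). ∎

## 5 How many arms must be permuted

The next result shows that (6) is sharp. Its constants do not depend on $r$, which matters because the critical value of $r$ grows with $K$.

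**Theorem 3.** *On the instance (3), for all $K\ge2$, $r\ge2$ and $\delta\le1/8$,*
$$\frac1{128}\,K^{1-\frac1{2^r-1}}\log\frac1\delta\ \le\ n_r(\delta)\ \le\ C\,K^{1-\frac1{2^r-1}}\log\frac1\delta.$$
*The upper bound remains true if the table is only $\eta$-accurate, with $\eta=\frac1{16}\sqrt{g_r/K}$.*

For $r=2$ the tolerated inaccuracy is of order $K^{-1/3}$, far more than the spacing $1/(4K)$ of the means. So the gain does not rely on the table separating neighboring arms.

**Corollary.** *Let $r=r(K)\ge2$. The following statements are equivalent.*

1. *There is a constant $B$ such that, for every $K$, every Bernoulli instance with parameters in $[1/4,3/4]$, every $n$ and every forecaster, $\max_{\sigma\in\mathcal S_r}e_n(\sigma)\ge\frac14e^{-Bn/H_2}$.*
2. *$r(K)\ge\log_2\log_2K-O(1)$.*

**Proof.** Statement 2 says exactly that $g_r$ is bounded, so it implies statement 1 by (6). Conversely, on the instance (3) and for all large $n$, Theorem 3 gives a forecaster whose error on $\mathcal S_r$ is at most $\exp(-4g_rn/(CH_2))$. Statement 1 then forces $g_r\le CB/4$. ∎

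We now turn to unknown $r$. On the instance (3), the order of the budget changes with $r$ up to
$$R=\lfloor\log_2(1+\log_4K)\rfloor.$$
For $r\ge1$, we have $r\le R$ if and only if $g_r\ge4$. Since the sets $\mathcal S_r$ are nested, one might hope that the same pulls could serve all values of $r$. In fact the budgets add up.

**Theorem 4.** *Consider the instance (3) with $K\ge64$, and let $\delta_2,\dots,\delta_R\in(0,1/8]$. Let $n^*$ be the least budget at which a single forecaster has error at most $\delta_r$ on $\mathcal S_r$ for every $2\le r\le R$. Then*
$$\frac1{64}\sum_{r=2}^R\frac K{g_r}\log\frac1{\delta_r}\ \le\ n^*\ \le\ C\sum_{r=2}^R\frac K{g_r}\log\frac1{\delta_r}.$$

Take $n$ large and $\delta_r=\exp(-ng_r/(\beta K))$. By Theorem 3, this asks for every optimal exponent up to a factor of order $\beta$. The sum in Theorem 4 then equals $(R-1)n/\beta$. So the smallest feasible $\beta$ is of order $\log\log K$.

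Finally, the doubly exponential dependence on $r$ is tied to one-parameter rewards. Let $D\ge1$, $m\ge2$ and $K=m^D+1$. Let the rewards lie in $\{0,1/D,\dots,1\}$, and let $\phi$ be the vector of indicators of the $D$ nonzero values. Give $\theta_1$ all coordinates equal to $1/(2D)$, and let $\theta_2,\dots,\theta_K$ run over the grid
$$\Big\{\frac{1+u/m}{8D}:u=1,\dots,m\Big\}^D.$$
All gaps are at least $1/8$, so $H_2$ is of order $K$.

**Theorem 5.** *On this instance, for $r\ge2$ and $\delta\le1/8$, the budget $n_r(\delta)$ equals $K^\alpha\log(1/\delta)$ up to factors depending only on $r$ and $D$, where*
$$\alpha=\frac{G_{r-1}}{G_r},\qquad G_j=\sum_{u=0}^{j-1}\Big(\frac D2\Big)^u.$$

Two reward values give $\alpha=1-1/(2^r-1)$. Three values, for which the variance is no longer determined by the mean, give $\alpha=1-1/r$. With four or more values, $\alpha<2/D<1$ for every $r$.

## 6 Proofs

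### 6.1 Proof of Inequalities (2)

Given a chain, let $i$ be the largest element of $A_r$. Then $i\ge2$, $|A_{r-1}|\le i$ and $\operatorname{diam}(A_r)=\Delta_i$. This proves the upper bound.

For the lower bound, let $M\ge1$ satisfy $H_2=(M+1)/\Delta^2$ with $\Delta=\Delta_{M+1}$. Put $g=M^{1/(2^r-1)}$ and $x_j=g^{1-2^{r-j}}$. The sequence $(x_j)$ is nondecreasing, and
$$x_0=1/M,\qquad x_r=1,\qquad x_j^2=g\,x_{j-1}.$$

Bisect $[\mu_{M+1},\mu_1]$ repeatedly, always keeping a closed half that contains the most of $\mu_2,\dots,\mu_{M+1}$, counted with multiplicity. The $u$-th interval has length $2^{-u}\Delta$ and contains at least $2^{-u}M$ of these means.

For $1\le j<r$, take the least $u\ge0$ with $2^{-u}\le x_j$. Let $A_j$ consist of the indices in $\{2,\dots,M+1\}$ whose means lie in the $u$-th interval. Let $A_0$ be a singleton in $A_1$, and let $A_r=\{1,\dots,M+1\}$. This is a chain with $|A_{j-1}|\ge Mx_{j-1}/2$ and $\operatorname{diam}(A_j)\le x_j\Delta$. All its ratios are at least $M/(2g\Delta^2)\ge H_2/(4g_r)$. ∎

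### 6.2 Proof of Lemma 1

Give each arm $a\in U$ an infinite sequence of rewards. Let $\tau_a$ be the first time at which the clearing condition holds, and let $M_t=S_t-t(\tilde\theta_a-\theta_a)$ be the centered sum.

**First step: the arm $z$.** If $d(z,\sigma(z))\ge\varepsilon$, some coordinate $l$ of $\tilde\theta_z-\theta_z$ has absolute value at least $3\varepsilon/4$. By symmetry, assume that it is positive. Clearing $z$ at time $t$ then requires $M_{t,l}\le-t\varepsilon/4-\ell/\varepsilon$.

By Hoeffding's lemma, $\exp(-2\varepsilon M_{t,l}-t\varepsilon^2/2)$ is a supermartingale starting at $1$. At such a time it is at least $e^{2\ell}$. By Ville's maximal inequality, $z$ is cleared with probability at most $e^{-2\ell}$.

**Second step: false flags.** Let $\sigma(a)=a$. Then $\tau_a>t$ implies $\|M_t\|>t\varepsilon/4-\ell/\varepsilon$. For integers $t\ge4\ell/\varepsilon^2$, Hoeffding's inequality gives
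$$\mathbb P(\tau_a>t)\le2D\,e^{\ell-t\varepsilon^2/8}\le e^{2\ell-t\varepsilon^2/8}.$$
The last bound is trivially true for smaller $t$. At $t=T$ it is at most $e^{-\ell}/|U|$. So some arm that is not misplaced gets flagged with probability at most $e^{-\ell}$.

**Third step: the number of pulls.** For the same arms and all real $t\ge0$, we get $\mathbb P(\tau_a>t)\le e^{3\ell-t\varepsilon^2/8}$. Thus $\varepsilon^2\tau_a/8$ is stochastically dominated by $3\ell$ plus a standard exponential variable, and
$$\mathbb E\,e^{\varepsilon^2\tau_a/16}\le2e^{3\ell/2}\le e^{3\ell}.$$
By independence and Markov's inequality, these arms together use more than $64\ell|U|/\varepsilon^2$ pulls with probability at most $e^{-\ell|U|}\le e^{-\ell}$. The misplaced arms use at most $rT\le64\,r\ell\log(2|U|)/\varepsilon^2$ pulls. ∎

### 6.3 Proof of Theorem 3

By (2), $H^{(r)}\ge K/g_r$. Theorem 2 with $\kappa=16/3$ gives the lower bound.

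If $g_r<4$, we use Median Elimination (Even-Dar et al., 2006). For rewards in $[0,1]$, it returns an $\varepsilon$-optimal arm with probability at least $1-\delta$, using at most $CK\varepsilon^{-2}\log(1/\delta)$ pulls. The gaps exceed $1/4-2\eta\ge1/8$, so $\varepsilon=1/8$ gives the upper bound.

Now let $g_r\ge4$. For $2\le q\le r$,
$$g_{q-1}\ge g_q^2\ge4g_q.\tag{8}$$
We run ST with $L=\log(2/\delta)$. At depth $q$, and for every center, take
$$\rho_j=\tfrac14\,2^{i}\,g_q^{\,1-2^i},\qquad i=q-j,\quad1\le j\le q.$$
We have $\rho_q=1/4<\Delta_k$, and $\rho_j/\rho_{j+1}=2g_q^{-2^{i-1}}\le1/2$ for $1\le j<q$. So this is a plan, and $\varepsilon_j\ge\max(\rho_1,\rho_{j+1}/2)$ for all $0\le j<q$. Direct computation gives
$$\frac1{\rho_1^2}=64\cdot4^{-q}\,\frac K{g_q},\qquad\frac{\rho_j}{\rho_{j+1}^2}=\frac{16\cdot2^{-i}}{g_q}\quad(1\le j<q).\tag{9}$$
In particular $\rho_1\ge\frac14\sqrt{g_r/K}=4\eta$, so Lemma 2 applies.

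For $1\le j<q$, we have $|U_j|\le1+8K\rho_j$ and $K\rho_j\ge\sqrt K/2$. Also, $r\log(2|U_j|)\le R\log(2K)\le C\sqrt K$. Hence $c_j\le CK\rho_j$, and (9) yields
$$\frac{c_j}{\varepsilon_j^2}\le C\,2^{-i}\,\frac K{g_q}\qquad(0\le j<q).$$
Finally, $L_{s,j}=L+s+i\le3Lsi$, and $g_{r+1-s}\ge4^{s-1}g_r$ by (8). So (4) is at most
$$CL\,\frac K{g_r}\sum_{s\ge1}s\,4^{1-s}\sum_{i\ge1}i\,2^{-i}\le C\,\frac K{g_r}\log\frac1\delta.\qquad∎$$

### 6.4 Proof of Theorem 4

**First step: the upper bound.** For each $2\le r\le R$, run the forecaster of Theorem 3 with error $\delta_r/2$. Let $\delta_*=\min_r\delta_r$. Pull each recommended arm $\lceil32\log(4R/\delta_*)\rceil$ more times, and choose the one with the largest empirical mean on these pulls.

If $\sigma\in\mathcal S_r$, the best arm is among the candidates with probability at least $1-\delta_r/2$. All gaps exceed $1/4$, so by Hoeffding's inequality the last comparison fails with probability at most $\delta_*/2$. It costs at most $CK^{2/3}\log(1/\delta_*)$ pulls. This is absorbed in the sum, because $K/g_r\ge K^{2/3}$ for every $r\ge2$.

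**Second step: slices for the lower bound.** For $2\le r\le R$ and $0\le i<r$, put
$$N_{r,i}=K\,2^{-i}g_r^{\,1-2^i}.$$
For $1\le i<r$, let $B_{r,i}$ be the set of integers in $(N_{r,i},2N_{r,i}]$. We have
$$N_{r,0}=K,\qquad\frac{N_{r,i-1}}{N_{r,i}}\ge8,\qquad N_{r,r-1}=2^{1-r}g_r^{2^{r-1}}=2^{1-r}\sqrt{Kg_r}\ge8.$$
So for fixed $r$, the slices are disjoint subsets of $\{2,\dots,K\}$, and $|B_{r,i}|\ge N_{r,i}/2\ge4$.

For fixed $i$, inequality (8) gives $N_{r+1,i}\ge4N_{r,i}$ whenever $i<r<R$. So the slices $B_{r,i}$ are also disjoint as $r$ varies.

**Third step: one reference problem for all $r$.** Let $\lambda(1)=2$, and $\lambda(a)=a$ otherwise. The weights $w_a$ then do not depend on $r$. For a given $r$, draw independent uniform elements $Z_i\in B_{r,i}$, and let $\sigma\in\mathcal S_r$ be the cycle
$$1\mapsto Z_{r-1}\mapsto\dots\mapsto Z_1\mapsto1.$$
When an arm of $B_{r,i}$ moves, its mean changes by at most $N_{r,i-1}/(2K)$. The mean of arm $1$ differs from its reference value by at most $N_{r,r-1}/(2K)$. Therefore
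$$v_1\le4^{-r}\frac{g_r}K,\qquad v_a\le\frac2{N_{r,i}}\Big(\frac{N_{r,i-1}}{2K}\Big)^2=2^{1-i}\,\frac{g_r}K\quad(a\in B_{r,i}),$$
and $v_a=0$ elsewhere. For a forecaster that meets all the requirements with budget $n$, Lemma 3 gives
$$\frac K{g_r}\log\frac1{4\delta_r}\le2\kappa\Big(4^{-r}w_1+\sum_{i=1}^{r-1}2^{1-i}\sum_{a\in B_{r,i}}w_a\Big).$$

Sum over $r$. By disjointness for fixed $i$, the right-hand sides add up to at most $2\kappa\big(w_1+2(n-w_1)\big)\le64n/3$. We conclude with $\log\frac1{4\delta_r}\ge\frac13\log\frac1{\delta_r}$. ∎

### 6.5 Proof of Theorem 5

Every reward value has mass at least $1/(8D)$. Since $\mathrm{KL}\le\chi^2$, condition (1) holds with $\kappa=8D(D+D^2)$. By Theorems 1 and 2, it suffices to evaluate $H^{(r)}$.

Put $M_j=(m^D)^{G_j/G_r}$ and $h_0=M_{r-1}=(K-1)^\alpha$. Then $M_0=1$ and $M_r=m^D$. The identity $\frac D2G_{j-1}=G_j-1$ gives
$$\frac{M_j^{2/D}}{m^2}=\frac{M_{j-1}}{h_0}\qquad(1\le j\le r).\tag{10}$$

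For $j<r$, take nested subgrids $A_j$ with $\lceil M_j^{1/D}\rceil$ consecutive points per side, and let $A_r$ contain all indices. Then $|A_j|\ge M_j$ and $\operatorname{diam}(A_j)\le M_j^{1/D}/m$. By (10), $H^{(r)}\ge h_0$.

Conversely, every index set $A$ satisfies $|A|\le1+(1+8Dm\operatorname{diam}A)^D$. In an optimal chain, $\operatorname{diam}(A_j)^2\le|A_{j-1}|/h_0$, so (10) gives
$$m\operatorname{diam}(A_j)\le M_j^{1/D}\sqrt{|A_{j-1}|/M_{j-1}}.$$
By induction, $|A_j|/M_j$ is bounded by a function of $j$ and $D$. Since $\operatorname{diam}(A_r)\ge1/(4D)$, we get $H^{(r)}\le16D^2|A_{r-1}|$. This is at most $h_0$ times a function of $r$ and $D$. ∎

## 7 Conclusion

The long cycles in the lower bound of Audibert, Bubeck and Munos are necessary. When only $r$ arms may move, their bound loses a factor of exact order $K^{1/(2^r-1)}$ in the worst case. For fixed $r$ and under condition (1), $H^{(r)}$ replaces $H_2$ on every instance and at every error level $\delta\le1/8$.

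Three questions remain open. (i) Theorems 1 and 2 differ by a factor $r^6$, which we removed only on the instance (3). What is the right dependence on $r$ in general? (ii) What is the price of not knowing $r$ on an arbitrary instance? (iii) How does the optimal budget grow once the inaccuracy of the table exceeds the tolerance in Theorem 3?

## References

J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

A. Barrier, A. Garivier, and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In *ALT*, 2023.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. In *ALT*, 2009.

A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

E. Curtin and M. Warshauer. The locker puzzle. *The Mathematical Intelligencer*, 28(1), 2006.

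E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. In *AISTATS*, 2020.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In *NeurIPS*, 2022.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

M. Simchowitz, K. Jamieson, and B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*, 2017.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

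*What does it cost to trust a prediction? An efficient frontier for best-arm identification with advice.* Preprint, arXiv:2612.46213.
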